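# Shortest path interdiction by upgrading edges on trees with many terminal pairs: completeness for linear programming and a superlinear decision tree lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum shortest path interdiction problem by upgrading edges on a tree can be solved in linear time under unit $l_1$ norm when all paths run from the root to the leaves and there is a single budget. We show that both restrictions matter, even on trees of height two with unit costs.

First, we reduce linear programming feasibility in linear time to the problem with arbitrary terminal pairs. In particular, fractional multicut on unit-cost trees of height two is complete for linear programming.

Second, we prove an unconditional lower bound. There are fixed trees with at most $n$ vertices and $n$ pairs on which every algebraic decision tree of degree at most $n^{1-\varepsilon}$, for fixed $\varepsilon>0$, needs depth $\Omega(n\log n)$ to decide from the real edge lengths whether a given budget suffices. Randomization with bounded error is allowed. This gives a superlinear decision tree lower bound for linear programs with a fixed matrix of linear size, which counting components or faces cannot provide.

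The exact reduction and the lower bound also hold for root-to-leaf paths when disjoint groups of edges have separate budgets.

**Keywords** Network interdiction problem · Upgrading edges · Shortest path · Linear programming · Algebraic decision tree · Lower bound

## 1 Introduction

In a shortest path interdiction problem, a limited resource is spent on making the shortest routes of a network long. Corley and Sha [3] studied the deletion of edges, and Israeli and Wood [14] studied fixed delays. Fulkerson and Harding [8] allowed edges to be lengthened continuously at a linear cost, and reduced the case of one source and one sink to parametric minimum cost flow. For several source-sink pairs, Croella et al. [4] recently gave a mixed integer formulation of the discrete problem.

Trees admit much faster algorithms. Building on Hambrusch and Tu [12], Zhang, Guan and Pardalos [22] maximized the shortest root-to-leaf distance in $O(n)$ time under unit $l_1$ norm and in $O(n^2)$ time under weighted $l_1$ norm. Node upgrades were treated in [23]. The conclusion of [22] proposes to extend these results to richer networks. Here we keep the tree and ask whether its structure alone accounts for such algorithms.

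Let $T=(V,E)$ be a tree. Each edge $e$ has a length $w(e)\ge0$, an upgrade bound $d(e)$ and a cost $c(e)$. Let $\mathcal P$ be a set of vertex pairs, each identified with the path joining it, and write $f(P)=\sum_{e\in P}f(e)$. The multi-pair versions of the two problems in [22] are as follows.

$$
(\textbf{MP-MSPIT})\qquad \max\ \min_{P\in\mathcal P}(w+r)(P)\quad \text{s.t.}\quad \sum_{e\in E}c(e)r(e)\le M,\quad 0\le r\le d.
$$

$$
(\textbf{MP-MCSPIT})\qquad \min\ \sum_{e\in E}c(e)r(e)\quad \text{s.t.}\quad (w+r)(P)\ge L\ \ (P\in\mathcal P),\quad 0\le r\le d.
$$

Their common decision version (**MP-SPIT**) asks whether some scheme $r$ of cost at most $M$ gives every pair distance at least $L$. We also consider the problem (**MB-SPIT**). There $\mathcal P$ consists of the root-to-leaf paths, as in [22], but the edges are partitioned into groups with separate budgets. All our hard instances have $c=1$ and $d=\infty$.

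For $w=0$, the problem (MP-MCSPIT) is the fractional multicut problem on a tree, the dual of maximum multiflow [9]. If every path has at most two edges, the usual doubling of variables turns it into a network flow problem [13]. We show that paths of three edges already capture all of linear programming. The closest earlier results are those of Itai [15] and Ding et al. [5] for two-commodity flows in general digraphs, and of Průša and Werner [17] for several other relaxations. From these works we borrow the splitting of coefficients into bits and the idea of encoding equations in an optimal face.

Our main result concerns algebraic decision trees [19]. In this model an algorithm is charged only for testing signs of polynomials of limited degree in the input. For a fixed tree, fixed pairs and fixed costs, degree one already covers the simplex method and every algorithm that only adds, scales and compares lengths.

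The classical lower bounds in this model are logarithms of the number of connected components [1,19] or of faces [10,11,21]. They give at most a linear bound here. Indeed, with $O(n)$ edges and pairs, the yes-inputs form a projection of a polyhedron with $O(n)$ inequalities, so they form a convex set with $2^{O(n)}$ faces. The same obstacle arises for any linear program with a fixed matrix of linear size and a variable right-hand side, and we know of no earlier superlinear bound for such programs in this model.

We prove that degree $D$ requires depth $\Omega(n\log(n/D))-O(n)$. The hard input is a sum of hidden vectors of rapidly decreasing magnitudes, and the answer is the sign of the smallest term. The answer does not depend on the order of the hidden vectors. Nevertheless, we show that the tests needed to reach the last term reveal a constant fraction of the information in that order. Infinitesimal inputs have been used for lower bounds before [7,11], and our description of a set by a small fingerprint follows an idea of Kleitman and Winston [16].

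The bound does not apply to the single-budget root-to-leaf problem of [22], or to algorithms whose tests have unrestricted degree. Table 1 compares our results with earlier ones.

**Table 1** Earlier results and the results of this paper

| Paths | Graph | Budgets and costs | Complexity | Reference |
|---|---|---|---|---|
| One source, one sink | General | One budget | Parametric minimum cost flow | [8] |
| Root to leaves | Tree | One budget, $c=1$ | $O(n)$ | [12,22] |
| Root to leaves | Tree | One budget, any $c$ | $O(n^2)$ | [22] |
| Arbitrary pairs | Tree of height 2 | One budget, $c=1$ | Complete for linear programming | Corollary 8 |
| Arbitrary pairs | Tree of height 2 | One budget, $c=1$ | $\Omega(n\log n)$ tests of degree $\le n^{1-\varepsilon}$ | Theorem 15 |
| Root to leaves | Tree of height 2 | Group budgets, $c=1$ | Both hardness results | Theorem 18 |

The remainder of the paper has five sections. Section 2 gives definitions and a preprocessing algorithm for systems of equations. Section 3 embeds these systems into trees and proves completeness. Section 4 proves the lower bound, Sect. 5 treats (MB-SPIT), and Sect. 6 lists open questions.

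## 2 A preprocessing algorithm

In this section, we define two kinds of linear systems and the model of computation. Then we convert the first kind of system into the second.

### 2.1 Some definitions

**Definition 1** An *additive system* has variables $\xi_1,\dots,\xi_N$, bounds $\alpha_i\le\xi_i\le\beta_i$ with $-1\le\alpha_i\le\beta_i\le1$, and equations of the forms
$$\xi_i+\xi_j=\xi_k\qquad\text{or}\qquad \xi_i=1,$$
where indices may repeat. Its *size* is the number of variables and equations. An *$\eta$-solution* violates each equation and each bound by at most $\eta$.

An additive system can express $\xi=0$ by $\xi+\xi=\xi$. Hence it can also express the equality of two variables.

**Definition 2** A *reduced system* is defined in the same way, except that its equations have the following two forms.

- A *fork equation* $(i;j,k)$ is $2\xi_i+\xi_j+\xi_k=0$, where $i\notin\{j,k\}$ and $j=k$ is allowed.
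- A *unit equation* is $\xi_i+\xi_j=2$, where $i\ne j$.

**Definition 3** An *algebraic decision tree of degree $D$* is a finite ternary tree. Each inner node branches on the sign of a real polynomial of degree at most $D$ in the input, and each leaf answers yes or no. A *randomized* tree of depth $Q$ is a probability distribution on such trees of depth at most $Q$. It decides a problem if it is correct with probability at least $2/3$ on every input.

### 2.2 Convert an additive system into a reduced system

**Algorithm 1** Preprocess

**Require:** An additive system.
**Ensure:** A reduced system.

1. Keep all variables and their bounds. Give every new variable the bounds $[-1,1]$.
2. Add variables with indices $o_1,o_2,o_3$ and the fork equations $(o_1;o_2,o_2)$, $(o_2;o_3,o_3)$ and $(o_3;o_1,o_1)$.
3. Replace each equation $\xi_i+\xi_j=\xi_k$ by $(h;i,j)$ and $(h;k,o_1)$, where $\xi_h$ is new.
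4. Replace each equation $\xi_i=1$ by $\xi_i+\xi_h=2$, where $\xi_h$ is new.

**Lemma 4** *Algorithm 1 runs in linear time. Every solution of its input extends to a solution of its output. Every $\eta$-solution of its output restricts to a $3\eta$-solution of its input.*

*Proof* To extend a solution, set the variables of Line 2 to zero, take $\xi_h=-\xi_k/2$ in Line 3, and take $\xi_h=1$ in Line 4.

Now consider an $\eta$-solution of the output. Line 2 gives $|\xi_{o_1}|\le 3\eta/4$. Subtracting the two equations of Line 3 gives $|\xi_i+\xi_j-\xi_k|\le3\eta$. In Line 4 both variables are at most $1+\eta$, so $|\xi_i-1|\le2\eta$. □

## 3 Reduce linear programming to the problem (MP-SPIT)

In this section, we first realize a reduced system by upgrade schemes on a tree. Then we prove completeness and give an example.

### 3.1 Embed a reduced system into a tree

The variable $\xi_i$ is represented by an edge of upgraded length $1+\xi_i$. A mirror copy of the system lets us use unit costs.

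**Algorithm 2** Embed

**Require:** A reduced system with $N$ variables and $g\ge1$ distinct equations.
**Ensure:** An instance of (MP-SPIT) with $c=1$, $d=\infty$ and $L=4$.

1. Create a root $v_0$. For each $i$, create edges $e_i=(v_0,v_i)$ and $e_{i'}=(v_0,v_{i'})$ with $w(e_i)=1+\alpha_i$ and $w(e_{i'})=1-\beta_i$.
2. Form a list $F$ containing every fork equation $(i;j,k)$, its mirror $(i';j',k')$, and the fork $(i';i,i)$ for every variable $i$.
3. For each $(a;b,b^*)\in F$, attach two new leaves $t,t^*$ to $v_a$ by edges of length zero. Add the *long pairs* $(t,v_b)$, $(t^*,v_{b^*})$ and the *short pair* $(t,t^*)$ to $\mathcal P$.
4. For each unit equation $\xi_i+\xi_j=2$, add the pair $(v_i,v_j)$ to $\mathcal P$.
5. Put $K=2N+4|F|$ and $M=K-\sum_{e}w(e)$.

The tree has height two and $O(N+g)$ vertices and pairs. Every path of $\mathcal P$ has at most three edges. The bounds $\alpha,\beta$ affect only $w$ and $M$, and they do so affinely.

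**Lemma 5** *Let $\varphi=1/(4g)$. There are numbers $f_P\ge\varphi$ such that every $\ell\in\mathbb R^E$ satisfies*
$$
\sum_{e\in E}\ell(e)-K=\sum_{P\in\mathcal P}f_P\bigl(\ell(P)-4\bigr)+\varphi\sum_{\xi_i+\xi_j=2}\bigl(\ell(e_{i'})+\ell(e_{j'})\bigr),\tag{1}
$$
*where the last sum runs over the unit equations.*

*Proof* Giving a fork the weight $\psi$ means putting $f_P=\psi$ on its long pairs and $f_P=1-\psi$ on its short pair. The paths through either of its leaf edges then have total weight one.

Give weight $\varphi$ to the original forks, to their mirrors and to the pairs of Line 4. Let $\lambda_i$ be the resulting total weight through $e_i$. Each equation contributes at most $2\varphi$, so $\lambda_i\le1/2$. Give the fork $(i';i,i)$ the weight $(1-\lambda_i)/2\in[1/4,1/2]$. All the numbers $f_P$ are now at least $\varphi$.

The total weight through $e_i$ is one. The total through $e_{i'}$ is one minus $\varphi$ times the number of unit equations containing $\xi_i$. Hence the coefficients of $\ell$ on the two sides of (1) agree.

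Let $\Psi$ be the sum of the fork weights and $u$ the number of unit equations. Summing the total weights over the $2N$ edges at the root gives $4\Psi+2\varphi u=2N-2\varphi u$. Therefore
$$4\sum_Pf_P=4(|F|+\Psi+\varphi u)=K,$$
and the constant terms agree as well. □

**Lemma 6** *Call a scheme $r\ge0$ feasible if all pairs have distance at least $4$.*

1. *Every feasible scheme costs at least $M$.*
2. *If the reduced system is solvable, then some feasible scheme costs exactly $M$.*
3. *If a feasible scheme costs at most $M+\varepsilon$, where $\varepsilon\ge0$, then $\xi_i=w(e_i)+r(e_i)-1$ is an $8g\varepsilon$-solution.*

*In particular, the answer to (MP-SPIT) is yes if and only if the reduced system is solvable.*

*Proof* Put $\ell=w+r$. The left side of (1) is the cost of $r$ minus $M$. For a feasible scheme every term on the right is nonnegative, which proves part 1.

For part 2, take a solution $\xi$ and put $\xi_{i'}=-\xi_i$. Then all equations in $F$ hold. Give each root edge $e_a$ the length $1+\xi_a\ge w(e_a)$. Give the two leaf edges of $(a;b,b^*)$ the nonnegative lengths $2-\xi_a-\xi_b$ and $2-\xi_a-\xi_{b^*}$. Every pair has distance exactly $4$, and the total length is $2N+4|F|=K$.

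For part 3, put $\eta=4g\varepsilon$ and $\xi_a=\ell(e_a)-1$ for all root edges. By (1), each pair has distance in $[4,4+\eta]$. Adding the two long paths of a fork and subtracting its short path gives
$$|2\xi_a+\xi_b+\xi_{b^*}|\le2\eta.$$
Each unit equation holds within $\eta$. Finally, $\ell\ge w$ gives $\xi_i\ge\alpha_i$ and $\xi_{i'}\ge-\beta_i$. The fork $(i';i,i)$ then gives $\xi_i\le\beta_i+\eta$. □

### 3.2 Encode a linear program

Let $A$ and $b$ be integral. Let $S$ be the number of rows and columns of $A$ plus the total number of bits in the nonzero entries of $A$ and $b$. Let $X$ be one plus the sum of the absolute values of these entries.

**Theorem 7** *Let $R=2^\rho$ for an integer $\rho\ge0$. In $O(S+\rho)$ time we can construct an integer $K$ and an instance of (MP-MCSPIT) with the following properties.*

1. *The tree has height two, every path has at most three edges, and $w=0$, $c=1$, $d=\infty$, $L=4$.*
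2. *The optimal cost is at least $K$. It equals $K$ if and only if $Ax=b$, $0\le x\le R$ is solvable.*
3. *From any feasible scheme of cost at most $K+\varepsilon$, shifting and scaling some of its coordinates gives a vector $x$ that violates each of these constraints by $O((S+\rho)X^2R\varepsilon)$.*

*Proof* Put $\kappa=\rho+\lceil\log_2X\rceil$. We build an additive system in which all bounds are $[-1,1]$.

The equations $u_0=1$ and $u_{i+1}+u_{i+1}=u_i$ produce $u_i=2^{-i}$ for $i\le\kappa$. Represent $x_j$ by $y_j=2^{-\kappa}x_j$, and add a variable $\bar y_j$ with $y_j+\bar y_j=u_{\kappa-\rho}$. For each $y\in\{y_j,\bar y_j\}$, add a variable $y^-$ with $y^-+u_0=y$. The bound $y^-\ge-1$ forces $y\ge0$.

Write each row of $Ay=bu_\kappa$ as an equality between two sums with positive integer coefficients. Compute both sums by doubling and adding, and equate them. The system has size $O(S+\rho)$. If $0\le x\le R$, then all these partial sums lie in $[0,XR2^{-\kappa}]\subseteq[0,1]$. Thus each solution $x$ yields a solution of the additive system.

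Conversely, consider an $\eta$-solution. By induction $|u_i-2^{-i}|\le\eta$, and hence $-3\eta\le y_j\le2^{\rho-\kappa}+5\eta$. By another induction, a partial sum whose coefficients add up to $a\ge1$ differs from the corresponding combination of $y$ and $u_\kappa$ by at most $(a-1)\eta$. So each row of $Ay=2^{-\kappa}b$ holds within $O(X\eta)$. Since $2^\kappa\le2XR$, the vector $x=2^\kappa y$ satisfies all constraints within $O(X^2R\eta)$.

Now apply Algorithms 1 and 2. All bounds are $[-1,1]$, so $w=0$ and $M=K$. The claims follow from Lemmas 4 and 6. □

**Corollary 8** *Feasibility of $Ax=b$, $x\ge0$ reduces in linear time to (MP-SPIT) with $w=0$ and $c=1$ on trees of height two. The decision versions of fractional multicut and maximum fractional multiflow on unit-capacity trees of height two are P-complete.*

*Proof* Every subdeterminant of $(A\mid b)$ has absolute value at most $2^S$. By Cramer's rule, a feasible system has a solution with entries at most $2^S$, so we may take $\rho=S$. The construction can also be carried out in logarithmic space. Linear programming is P-hard [6], and the two dual problems on trees are polynomially solvable [20]. □

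By comparison, the maximum *integral* multiflow on a unit-capacity tree can be found by matching [9].

### 3.3 An example of the embedding

**Example 1** Take the single equation $2\xi_1+\xi_2+\xi_3=0$ with bounds $\xi_1\in[-1,1]$, $\xi_2=1/2$ and $\xi_3=0$. Algorithm 2 produces 5 forks, 17 vertices and 15 pairs. Here $K=26$, $\sum_ew(e)=4$ and $M=22$.

The solution $\xi_1=-1/4$ gives $r(e_1)=3/4$ and $r(e_{1'})=5/4$. The leaf edges of the fork $(1;2,3)$ receive upgrades $7/4$ and $9/4$. Each of the other four forks also costs $4$, so the total cost is $22$.

If the bounds of $\xi_1$ are changed to $[0,1]$, then $w(e_1)=1$ and $M=21$. The system has no solution, and by Lemma 6 this budget does not suffice.

## 4 Bound the complexity of the problem (MP-SPIT) from below

In this section, we first construct a matrix with three useful properties. Then we define the hard inputs and study how a decision tree behaves on them. Finally, we count the inputs that a shallow tree can handle.

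### 4.1 Construct the matrix

We use Spielman's asymptotically good linear codes with linear-size encoders. Padding messages and codewords with zeros gives the following form of his result.

**Lemma 9** [18] *There are an integer $q\ge3$ and a constant $0<\delta\le1$ with the following property. For every sufficiently large $\nu$, there is a $3\nu\times q\nu$ matrix $B$ over $\mathbb F_2$ such that $yB$ has at least $\delta q\nu$ nonzero entries for every $y\ne0$. The map $y\mapsto yB$ is computed by a circuit of $O(\nu)$ two-input XOR gates.*

Put $m=q\nu$. Replace each gate of this circuit by the real operation $(a,b)\mapsto(a+b)/3$. The new circuit computes $y\mapsto yG$ for a nonnegative $3\nu\times m$ matrix $G$ with entries in $\mathbb Z[1/3]$.

Since $3\equiv1\pmod 2$, we have $G\equiv B\pmod2$. By induction over the gates, each column of $G$ has sum at most one. Hence
$$\|Gz\|_1\le\|z\|_1\qquad(z\in\mathbb R^m).\tag{2}$$

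Divide the columns into $\nu$ *blocks* of $q$ columns. Let $H_0$ be block diagonal with $\nu$ blocks of size $3\times q$, where column $j$ of each block is $(1,j,j^2)^{\mathsf T}$. Define
$$H=\gamma H_0+G,\qquad \gamma=2q^2+2,$$
and denote the columns of $H$ by $h_1,\dots,h_m$. Over the reals $H$ is close to $\gamma H_0$, while modulo 2 it equals $B$. The next two lemmas use these two facts.

**Lemma 10** *A proper linear subspace of $\mathbb R^{3\nu}$ contains at most $(1-\delta)m$ columns of $H$.*

*Proof* Let $Z$ be a set of more than $(1-\delta)m$ column indices. By Lemma 9, no nonzero combination of the rows of $B$ vanishes on $Z$. So some $3\nu\times3\nu$ minor of $B$ with columns in $Z$ is nonzero. The corresponding minor of $H$ is nonzero modulo 2, and therefore nonzero. Thus the columns indexed by $Z$ span $\mathbb R^{3\nu}$. □

**Lemma 11** *Suppose $x\in\mathbb R^m$ has at most one nonzero entry in each block. If $x'\ge0$ and $Hx'=Hx$, then $x'=x$.*

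*Proof* Put $z=x'-x$. In a given block, write the entries of $z$ as $z_1,\dots,z_q$, and choose $p$ such that $x$ vanishes at all other positions of the block. Then $z_j\ge0$ for $j\ne p$. With $\mu_a=\sum_jj^az_j$ for $a=0,1,2$, we get
$$
\sum_{j\ne p}z_j\le\sum_j(j-p)^2z_j=\mu_2-2p\mu_1+p^2\mu_0\le q^2\bigl(|\mu_0|+|\mu_1|+|\mu_2|\bigr).
$$
Also $|z_p|\le|\mu_0|+\sum_{j\ne p}z_j$. Sum over the blocks and use $\gamma H_0z=-Gz$ together with (2). This gives
$$
\|z\|_1\le(2q^2+1)\|H_0z\|_1\le\frac{2q^2+1}{2q^2+2}\,\|z\|_1 .
$$
Hence $z=0$. □

Although $H$ is dense, it can be represented on a small tree.

**Lemma 12** *There are a tree of height two with $O(\nu)$ vertices and pairs, and an affine map $s\mapsto(w,M)$ on $[-1,1]^{3\nu}$, such that the resulting instances of (MP-SPIT) with $c=1$, $d=\infty$ and $L=4$ satisfy the following.*

1. *If the answer is yes, then $s=Hx$ for some $x\ge0$.*
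2. *If $s=Hx$ with $x\ge0$ and $\|x\|_1$ is sufficiently small, then the answer is yes.*

*Proof* We compute $Gx$ by running the circuit backwards. For each input or gate $v$, introduce a variable
$$
z_v=\sum_{a:\ \text{output }a\text{ is taken at }v}x_a+\frac13\sum_{\text{wires }v\to v'}z_{v'} .
$$
The entry $G_{ia}$ is the sum of $3^{-\text{length}}$ over all directed paths from input $i$ to output $a$. Therefore the variable at input $i$ equals $(Gx)_i$.

These equations and the equations $\gamma(H_0x)_i+(Gx)_i=\zeta_i$ have $O(\nu)$ terms in total. Their coefficients are $1/3$ or bounded positive integers. Splitting them into single additions gives an additive system of size $O(\nu)$. Give $\zeta_i$ the bounds $[s_i,s_i]$, and give all other variables the bounds $[0,1]$.

Any solution has $x\ge0$ and $Hx=s$. Conversely, all variables are linear functions of $x$ with nonnegative coefficients, so they lie in $[0,1]$ when $x\ge0$ is small. Apply Algorithms 1 and 2, and use Lemmas 4 and 6. □

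By Lemma 12, a decision tree of degree $D$ in $(w,M)$ becomes a decision tree of degree $D$ in $s$. We remove the tests that become identically zero, so that every remaining test is a nonzero polynomial in $s$.

### 4.2 Define the hard inputs

Let $1\le D\le\nu$, and put
$$J=\lfloor\sqrt{\nu/D}\rfloor,\qquad \Delta=\lfloor\delta\nu/(4J)\rfloor,\qquad k=J\Delta .$$
Then $\delta\nu/4-\sqrt\nu\le k\le\delta\nu/4$.

Let $\mathcal A$ be the set of sequences $a=(a_1,\dots,a_k)$ of column indices from distinct blocks, none of which is the last block. At every position at most $kq\le\delta m/4$ indices are forbidden, so
$$|\mathcal A|\ge(m/2)^k.\tag{3}$$

For a small $\theta>0$, put $t_i=\theta^{(D+1)^i}$ and
$$s^\pm(a)=\sum_{i=1}^kt_ih_{a_i}\pm t_{k+1}h_m.$$
When $\theta$ is small enough, $s^+(a)$ is a yes-input by Lemma 12. The vector $s^-(a)$ is a no-input by Lemmas 11 and 12, since its coefficient vector has a negative entry and at most one nonzero entry per block.

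Divide the positions $1,\dots,k$ into $J$ consecutive *stages* of length $\Delta$. Let
$$U_j(a)=\operatorname{span}\{h_{a_1},\dots,h_{a_{j\Delta}}\}.$$

**Lemma 13** *Fix a deterministic decision tree of degree $D$. For all sufficiently small $\theta$, the following holds for every test $p$, every $a\in\mathcal A$ and every $j\in\{1,\dots,J\}$. If $p$ does not vanish identically on $U_j(a)$, then $p(s^+(a))$ and $p(s^-(a))$ have the same sign, and this sign is determined by $p$ and $a_1,\dots,a_{j\Delta}$.*

*Proof* Expand $p(s^\pm(a))$ as a polynomial in $t_1,\dots,t_{k+1}$. Its degree is at most $D$, so distinct monomials become distinct powers of $\theta$.

By assumption, some monomial in $t_1,\dots,t_{j\Delta}$ alone has a nonzero coefficient. Its exponent in $\theta$ is at most $D(D+1)^{j\Delta}$. Any monomial containing a later variable has exponent at least $(D+1)^{j\Delta+1}$. Thus the lowest-order term depends only on $p$ and $a_1,\dots,a_{j\Delta}$, and it determines the sign for small $\theta$. There are only finitely many triples $(p,a,j)$. □

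Fix a tree and a value of $\theta$ as in Lemma 13. On the computation path of $s^+(a)$, let $p_j$ be the first test that vanishes identically on $U_j(a)$, if there is one. Lemma 13 has two consequences.

- **(F1)** The existence of $p_j$ and its node are determined by $a_1,\dots,a_{j\Delta}$. Indeed, these entries determine $U_j(a)$ and the outcome of every earlier test.
- **(F2)** If the tree answers correctly on both $s^+(a)$ and $s^-(a)$, then $p_1,\dots,p_J$ all exist. Indeed, the two computation paths separate at some test. That test vanishes on $U_J(a)$, and hence on every $U_j(a)$.

The next lemma extracts a proper subspace from such a test at the price of a short description. Write $\partial_y$ for the derivative in direction $y$.

**Lemma 14** *Let $p\ne0$ have degree at most $D$ and vanish identically on the span $U$ of a set $Y$ of columns of $H$. Then there is a multiset $\Phi$ of fewer than $D$ elements of $Y$ such that*
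$$N(p,\Phi)=\Bigl\{y\in\mathbb R^{3\nu}:\ \partial_y\Bigl(\prod_{h\in\Phi}\partial_h\Bigr)p\equiv0\Bigr\}$$
*is a proper linear subspace containing $Y$.*

*Proof* Choose a largest multiset $\Phi$ from $Y$ for which $p'=(\prod_{h\in\Phi}\partial_h)p$ is not the zero polynomial. The empty multiset qualifies, so $\Phi$ exists.

Differentiating in a direction of $U$ preserves vanishing on $U$. Thus $p'$ vanishes on $U$ and is not constant. It follows that $|\Phi|<D$ and that the subspace $N(p,\Phi)$ is proper. By the maximality of $\Phi$, this subspace contains $Y$. □

### 4.3 Count the inputs

**Theorem 15** *There are constants $c_1,c_2>0$ with the following property. For every sufficiently large $n$, there is a tree of height two with at most $n$ vertices and at most $n$ pairs, each joined by at most three edges, such that for $c=1$, $d=\infty$, $L=4$ and every $1\le D\le n$, any randomized algebraic decision tree of degree $D$ deciding (MP-SPIT) from $(w,M)$ has depth at least*
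$$c_1n\log(n/D)-c_2n.$$
*In particular, the depth is $\Omega(n\log n)$ when $D\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

*Proof* Use the tree of Lemma 12 with $\nu=\Theta(n)$, and let $Q$ be the depth of the decision tree. We may assume $D\le\nu$ and $1\le Q\le\nu^2$. The other cases are impossible or follow by adjusting the constants.

**1. Fix a deterministic tree.** For each $a\in\mathcal A$ and each sufficiently small $\theta$, the randomized tree is correct on both $s^+(a)$ and $s^-(a)$ with probability at least $1/3$. Choose $\theta$ so small that the conclusion of Lemma 13 holds for the random tree with probability at least $11/12$. By averaging, some deterministic tree satisfies that conclusion and is correct on both inputs for at least a quarter of all $a\in\mathcal A$. Fix this tree.

**2. Attach a set of columns to each stage.** If $p_j$ exists, apply Lemma 14 to $p_j$ and the first $j\Delta$ columns of the sequence. Choose the multiset $\Phi_j$ by a fixed rule, and let $Z_j$ be the set of indices of the columns in $N(p_j,\Phi_j)$. If $p_j$ does not exist, put $Z_j=\emptyset$. Also put $Z_0=\emptyset$.

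By (F1), the set $Z_j$ is determined by the first $j$ stages. By Lemma 10, $|Z_j|\le(1-\delta)m$. When $p_j$ exists, $Z_j$ contains $a_1,\dots,a_{j\Delta}$.

**3. Show that many entries escape.** Say that a position $i$ in stage $j$ *escapes* if $a_i\notin Z_{j-1}$. Choose $a$ uniformly from $\mathcal A$ and condition on $a_1,\dots,a_{i-1}$. This fixes $Z_{j-1}$, and $a_i$ is uniform on the allowed indices. At least $\delta m-\delta m/4$ of these lie outside $Z_{j-1}$. So position $i$ escapes with conditional probability at least $\delta/2$.

By the Chernoff bound, fewer than $\delta k/4$ positions escape with probability at most $\exp(-\delta k/16)$. Call $a$ *good* if the tree is correct on both $s^\pm(a)$ and at least $\delta k/4$ positions escape. For large $\nu$, at least a fifth of all sequences are good.

**4. Describe a good sequence.** By (F2), all tests $p_j$ of a good sequence exist. Its *record* consists of

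- the leaf reached by $s^+(a)$;
- the positions of $p_1,\dots,p_J$ on the path to that leaf;
- the multisets $\Phi_1,\dots,\Phi_J$;
- the set of escaping positions.

The number of records is at most
$$3^Q\,Q^J\binom{m+D}{D}^{J}2^k.\tag{4}$$

A record determines $Z_1,\dots,Z_J$. Put $W_j=Z_j\cap Z_{j+1}\cap\dots\cap Z_J$ for $0\le j\le J$. These sets increase with $j$, so the sets $C_j=W_j\setminus W_{j-1}$ are pairwise disjoint.

Every entry in stage $j$ belongs to $W_j$. An escaping entry in stage $j$ lies outside $Z_{j-1}\supseteq W_{j-1}$, so it belongs to $C_j$. Let $b_j\le\Delta$ be the number of escaping positions in stage $j$, and put $\tau_j=J|C_j|/m$. Then $\sum_j\tau_j\le J$ and $\sum_jb_j\ge\delta k/4$. Using $\tau\le e^\tau$, the number of good sequences with a given record is at most
$$
m^k\prod_{j=1}^J\Bigl(\frac{\tau_j}{J}\Bigr)^{b_j}\le m^kJ^{-\delta k/4}\exp\Bigl(\Delta\sum_{j=1}^J\tau_j\Bigr)\le m^kJ^{-\delta k/4}e^k.\tag{5}
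$$

**5. Compare the counts.** By (3), there are at least $(m/2)^k/5$ good sequences. This number is at most the product of (4) and (5). Taking logarithms gives
$$
\frac{\delta k}{4}\ln J\le Q\ln3+J\ln Q+J\ln\binom{m+D}{D}+k\ln(4e)+\ln5 .
$$
Here $J\ln Q=O(\sqrt\nu\log\nu)$, and
$$J\ln\binom{m+D}{D}=O\bigl(\sqrt{\nu D}\,\log(2\nu/D)\bigr)=O(\nu).$$
Since $k=\Theta(\nu)$ and $\ln J\ge\frac12\ln(\nu/D)-\ln2$, we obtain $Q\ge\Omega(\nu\log(\nu/D))-O(\nu)$. □

The same bound holds for computing the optimal value of (MP-MSPIT) or (MP-MCSPIT) when each leaf returns a polynomial of degree at most $D$, because one more test then decides (MP-SPIT).

Taking $A$ to be the path-edge incidence matrix and $b=4\cdot\mathbf 1-Aw$ gives a statement about linear programming itself.

**Corollary 16** *For every sufficiently large $n$, there is a fixed 0/1 matrix $A$ with at most $n$ rows, at most $n$ columns and at most three ones per row, such that deciding from $(b,M)$ whether*
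$$\min\{\mathbf 1^{\mathsf T}r:\ Ar\ge b,\ r\ge0\}\le M$$
*requires depth $\Omega(n\log n)$ for randomized algebraic decision trees of degree at most $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

**Remark 17** Some restriction on the degree is necessary. Every polyhedron of dimension $n$ can be described by $O(n)$ polynomial inequalities [2]. Hence $O(n)$ tests of unrestricted degree suffice for the instances above.

## 5 Extend the results to the problem (MB-SPIT)

In this section, we return to the root-to-leaf paths of [22] and allow several budgets.

**Theorem 18** *Consider (MB-SPIT) on trees of height two with $c=1$, $d=\infty$, $L=2$ and groups of at most three edges. Feasibility of $Ax=b$, $x\ge0$ with integral data reduces to this problem in linear time. Moreover, the bound of Theorem 15 holds, with other constants, for a fixed tree with at most $n$ vertices and fixed groups, where the input consists of the lengths and budgets.*

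*Proof* It suffices to replace Algorithms 1 and 2 by another linear-size embedding of additive systems that is affine in the bounds. In the systems used above, an equation $\xi_i=1$ can be replaced by the bounds $[1,1]$. We then discard variables that occur in no equation.

For each variable, create two root edges $e(\xi_i)$ and $e(-\xi_i)$ of lengths $1+\alpha_i$ and $1-\beta_i$. They form a group with budget $\beta_i-\alpha_i$, so their upgraded lengths add up to at most $2$.

Write each equation $\xi_i+\xi_j=\xi_k$ as two inequalities of the form $\lambda_1+\lambda_2+\lambda_3\le0$, where each $\lambda_h$ is a variable or its negative. For each such inequality and each $h$, attach a new leaf edge of length zero below $e(-\lambda_h)$. These three edges form a group with budget $3$. Every root edge receives at least one leaf.

Given a solution, assign length $1+\lambda$ to $e(\lambda)$ and to every leaf edge below $e(-\lambda)$. All budgets are met, and every root-to-leaf path has length $2$.

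Conversely, let $\ell$ be the upgraded lengths of a valid scheme, and put $\xi_i=\ell(e(\xi_i))-1$. The budget of the two root edges gives $1-\beta_i\le\ell(e(-\xi_i))\le1-\xi_i$, so $\alpha_i\le\xi_i\le\beta_i$. A leaf edge below $e(-\lambda)$ has length at least $2-\ell(e(-\lambda))\ge1+\lambda$. Each budget $3$ therefore enforces its inequality, and $\xi$ solves the system.

The proofs of Corollary 8, Lemma 12 and Theorem 15 now apply with this embedding. □

## 6 Conclusion and further research

We have studied shortest path interdiction by upgrading edges on trees under unit $l_1$ norm, with either arbitrary terminal pairs or several budgets. In both cases, trees of height two encode linear programming with linear overhead. In both cases, randomized algebraic decision trees of degree at most $n^{1-\varepsilon}$ need depth $\Omega(n\log n)$. Thus, in this model, the linear-time algorithm for one root and one budget extends in neither direction.

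Three questions remain open. The first is whether the lower bound holds for algebraic computation trees, where all arithmetic operations are counted but the degree is unrestricted. The second is whether sparse linear programs require $n^{1+\Omega(1)}$ tests. Our argument cannot show this, since the hidden order contains only $O(n\log n)$ bits. The third is whether the single-budget root-to-leaf problem with arbitrary real costs can be solved in linear time.
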